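# One Correlation Clustering for All Outlier Budgets and All Symmetric Norms on Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In correlation clustering with outliers, we may discard $r$ vertices of an unweighted complete graph with labels "+" and "−", and we cluster the rest so as to minimize a norm of the vector of disagreements. Known bi-criteria algorithms are tailored to one budget $r$ and one norm. We show that neither has to be known. For every $\varepsilon\in(0,1]$, we compute one clustering and one ordering of the vertices with the following property. For every $r$ and every monotone symmetric norm, discarding the first $(3+\varepsilon)r$ vertices leaves a cost within a factor $O(1/\varepsilon^2)$ of the optimum with $r$ outliers. The algorithm is deterministic and polynomial, and a randomized version runs in time nearly linear in the number of vertices and positive edges. The proof shows that the optimal values of min-max disagreements with outliers control all other symmetric norms. With larger constants, the polynomial-time result extends to vertex capacities and to cannot-link constraints. Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm finds such an ordering with an outlier factor below $28/13>2$ and a constant cost factor.

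**Key words:** min-max disagreements; outliers; symmetric norms; universal solution; approximation algorithm

## 1 Introduction

The correlation clustering problem (CorCP) of Bansal et al. [1] is a basic model for clustering from pairwise comparisons. Each edge of a complete graph is labeled positive or negative. Given a partition of the vertices, a disagreement is a positive edge between two clusters or a negative edge inside a cluster. For minimizing the total number of disagreements, a simple 3-approximation [2] and ratios below 1.4 [3] are known. Three lines of work on this model lead to our question.

*Min-max disagreements*, proposed by Puleo and Milenkovic [4], minimize the largest number of disagreements at a vertex. Their ratio of 48 was reduced to 7 by Charikar et al. [5] and to 5 by Kalhan et al. [6]. Combinatorial algorithms with ratios 40, 4, and 3 were given by Davies et al. [7], Heidrich et al. [8], and Cao, Roche, and Su [9], respectively.

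*All-norms CorCP* asks for one clustering that is good for many objectives. Davies et al. [10] found a clustering that is a constant approximation for all $\ell_p$ norms of the disagreement vector at once. Cao, Li, and Ye [11] obtained a ratio of 63.3 for all monotone symmetric norms. Neither result allows outliers.

*CorCP with outliers* allows $r$ vertices to be discarded together with their edges. Devvrit et al. [12] showed that no finite ratio is possible within the budget unless $\mathrm P=\mathrm{NP}$. They gave a $(6,6)$-bi-criteria algorithm for the $\ell_1$ norm, where the first factor multiplies the budget and the second multiplies the cost. Ji et al. [13] introduced min-max disagreements with outliers and obtained the factors $(1/\delta,\,7/(1-14\delta))$ for $0<\delta<1/14$. They named better ratios and capacitated versions as further directions. The case of zero optimal cost is cluster vertex deletion, for which Aprile et al. [14] gave a 2-approximation.

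The algorithms of Refs. [12, 13] take the number of outliers as input, although it is rarely known. A different guess may produce unrelated outliers and unrelated clusters. We therefore ask:

> Can one cluster the vertices once and rank them once, so that for every budget and every norm, a good solution is obtained by discarding a prefix of the ranking?

An all-norms clustering does not suffice. Let the positive edges form $k$ triangles that share one vertex. Every clustering has $\Omega(k)$ disagreements at some vertex, and the clustering into singletons has $3k$ in total. Hence the singletons are a constant approximation for every symmetric norm. However, they need more than $k$ outliers to reach cost zero, while the optimum needs one.

We answer the question positively. We are not aware of an earlier proof that such a clustering exists, even for a single norm. Our contributions are as follows.

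(1) We compute one clustering and one ranking that form a $(3+\varepsilon,O(1/\varepsilon^2))$-bi-criteria approximation for all budgets and all monotone symmetric norms (Theorem 2). A randomized version takes nearly linear time (Theorem 3). The outlier factor is smaller than those of Refs. [12, 13], where the budget and the norm are given. The cost factor is much larger than theirs, and we have not optimized it.

(2) We show that the problem of Ji et al. governs all symmetric norms. Every solution that is good for min-max disagreements at all budgets is good for all these norms at all budgets (Lemma 8). In particular, the min-max optima with $0,1,2,\ldots$ outliers determine the outlier-free optimum of every such norm up to an absolute constant (Corollary 1).

(3) We prove that such solutions exist, with constant factors, under every constraint on clusters that is closed under subsets and allows singletons. They can be found in polynomial time for vertex capacities and for cannot-link constraints, without violating the constraint (Theorem 4).

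(4) Under the Unique Games Conjecture, we show that it is NP-hard to find a ranking with an outlier factor below $28/13$ and a constant cost factor (Theorem 5). Thus the factor 2 of cluster vertex deletion does not carry over.

Several tools come from earlier work. We use the correlation metric of Ref. [7], the rounding of Ref. [6], and the reduction to top-$k$ norms used in Ref. [11]. Outliers are selected by a primal-dual method in the style of Bar-Yehuda and Even [15], applied to triangles with exactly one negative edge, as in Refs. [1, 2, 12]. The fact that large clusters are forced (Lemma 4) is a variant of observations in Refs. [8, 9].

Section 2 gives the definitions. Section 3 treats min-max disagreements, and Section 4 passes to all norms. Sections 5 and 6 discuss the running time and constraints. Section 7 gives the lower bounds, and Section 8 concludes.

## 2 Universal Solutions

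Let $G=(V,E)$ be an unweighted labeled complete graph with $n$ vertices and $m$ positive edges. Let $N(v)$ consist of $v$ and its positive neighbors, and put $N_S(v)=N(v)\cap S$.

For a clustering $\mathcal C$ of a superset of $S$, let $\mathcal C(v)$ be the cluster of $v$, and let $\mathcal C|S$ be the induced clustering of $S$. The number of disagreements at $v\in S$ is

$$\mathrm{dis}_v(\mathcal C,S)=|(N(v)\,\triangle\,\mathcal C(v))\cap S|.$$

The vector $\mathrm{dis}(\mathcal C,S)\in\mathbb R^V$ has these entries on $S$ and zeros elsewhere. Its largest entry is the *value* $\mathrm{val}(\mathcal C,S)$. No entry increases when $S$ shrinks.

Throughout, a *norm* is a norm on $\mathbb R^n$ that is monotone on nonnegative vectors and invariant under permutations of the coordinates.

**Definition 1 (CorCP with outliers)** For a norm $f$ and an integer $r\ge0$, let $\mathrm{OPT}_{f,r}$ be the minimum of $f(\mathrm{dis}(\mathcal C,V\setminus O))$ over all sets $O$ with $|O|\le r$ and all clusterings $\mathcal C$ of $V\setminus O$. For $f=\ell_\infty$, denote this minimum by $\sigma_r$.

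Thus $\sigma_0\ge\sigma_1\ge\cdots$ are the optima of min-max disagreements with outliers, and $\sigma_r=0$ for $r\ge n$.

**Definition 2 (Universal solution)** Let $\mathcal P$ be a clustering of $V$ and $\pi$ an ordering of $V$. Let $O_\pi(x)$ consist of the first $\min\{n,\lfloor x\rfloor\}$ vertices. For $\alpha,\beta\ge1$, the pair $(\mathcal P,\pi)$ is *$(\alpha,\beta)$-universal for $f$* if

$$f\big(\mathrm{dis}(\mathcal P,V\setminus O_\pi(\alpha r))\big)\le\beta\,\mathrm{OPT}_{f,r}\qquad\text{for every integer } r\ge0.$$

We use two known results. Let $\mathrm{top}_k(x)$ be the sum of the $k$ largest entries of $x$.

**Fact 1** (Ref. [6]; see also Theorem 2.2 of Ref. [11]) Given a pseudometric $X:S\times S\to[0,1]$, one can find in deterministic polynomial time a clustering $\mathcal C$ of $S$ such that every $v\in S$ satisfies

$$\mathrm{dis}_v(\mathcal C,S)\le5\Big(\sum_{u\in N_S(v)}X_{uv}+\sum_{u\in S\setminus N(v)}(1-X_{uv})\Big).$$

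**Fact 2** (see Ref. [16]) If $x,y\ge0$ and $\mathrm{top}_k(x)\le\mathrm{top}_k(y)$ for all $k$, then $f(x)\le f(y)$ for every norm $f$.

## 3 Min-Max Disagreements with an Unknown Number of Outliers

In this section, we construct a universal solution for $\ell_\infty$. We first find solutions whose outlier sets are nested, and then merge their clusterings into one.

### 3.1 Definition of chains and the fractional solution

**Definition 3 (Chain)** An *$(\alpha,\beta)$-chain* is a finite sequence of pairs $(S_i,\mathcal C_i)$, where $V=S_0\supseteq S_1\supseteq\cdots$ and $\mathcal C_i$ is a clustering of $S_i$, such that for every $r\ge0$ some index $i$ satisfies

$$|V\setminus S_i|\le\alpha r\quad\text{and}\quad\mathrm{val}(\mathcal C_i,S_i)\le\beta\sigma_r.$$

For $S\subseteq V$ and $u,v\in S$, define

$$X^S_{uv}=\frac{|N_S(u)\triangle N_S(v)|}{|N_S(u)\cup N_S(v)|},\qquad J_S(v)=\sum_{u\in N_S(v)}X^S_{uv}.$$

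Here $X^S$ is the correlation metric of Ref. [7]. It is the Jaccard distance between neighborhoods, so it is a pseudometric.

Fix $v\in S$. Give weight $1/|N_S(u)\cup N_S(v)|$ to each pair $(u,w)$ with $u\in N_S(v)$ and $w\in N_S(u)\triangle N_S(v)$. The vertices $u,v,w$ are distinct, and the total weight is $J_S(v)$. If $J_S(v)>0$, let $\mu_{S,v}$ be the distribution of the triple $\{u,v,w\}$ when $(u,w)$ is drawn in proportion to its weight.

### 3.2 Algorithms

Algorithm 1 maintains a load $Y_u\in[0,1]$ on every vertex. A vertex becomes an outlier when its load reaches 1.

**Algorithm 1 Nested selection of outliers**

1. Set $S:=V$ and $Y_u:=0$ for all $u$.
2. Round $X^S$ to a clustering $\mathcal C$ by Fact 1, and record $(S,\mathcal C)$.
3. If $J_S(v)=0$ for all $v\in S$, return the recorded sequence.
4. Choose $v\in S$ that maximizes $J_S(v)$. Raise each $Y_u$ at rate $\Pr_{\tau\sim\mu_{S,v}}[u\in\tau]$ until the load of some vertex of $S$ reaches 1.
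5. Set $S:=\{u:Y_u<1\}$ and go to Line 2.

Line 4 is executed at most $n$ times. The durations of the raises solve a triangular linear system with coefficients of polynomial bit length. Hence the running time is polynomial.

The clusterings of a chain can be incompatible. Suppose that two large positive cliques are joined by one positive edge, and that a later set $S_i$ contains only the ends of this edge. The ends must be apart at the start of the chain and together at stage $i$. Algorithm 2 resolves such conflicts by fixing large clusters permanently. Once most of a fixed cluster has been discarded, it discards the rest as well.

**Algorithm 2 Merging a chain**

*Input:* a chain and a parameter $\delta\in(0,1)$.

1. Keep only the pairs whose value is smaller than the values of all earlier pairs. Renumber them, and let $t_0>\cdots>t_K$ be their values. Initially, no cluster is frozen.
2. For $i=0,\ldots,K$, do the following.
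   - (a) Call a frozen cluster $F$ *retired* if $|F\cap S_i|\le\delta|F|$. Let $W_i$ be $S_i$ minus all retired clusters.
   - (b) *Freeze* every cluster of $\mathcal C_i|W_i$ that has more than $4t_i/\delta$ vertices and meets no frozen cluster.
3. Let $\mathcal P$ consist of all frozen clusters, retired or not, and a singleton for each other vertex.
4. Return $\mathcal P$ and an ordering $\pi$ in which every $V\setminus W_i$ is a prefix.

Line 1 preserves the property in Definition 3, because earlier pairs have fewer outliers. A retired cluster stays retired, so $W_0\supseteq\cdots\supseteq W_K$ and the ordering exists.

### 3.3 Theoretical analysis of the bi-criteria ratio

#### 3.3.1 Nested outliers

**Lemma 1** If $J_S(v)\le T$ for all $v\in S$, then rounding $X^S$ gives a clustering of value at most $15T$.

**Proof** We omit $S$ from the notation. The fractional cost of the negative edges at $v$ is

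$$\sum_{w\notin N(v)}\frac{|N(v)\cap N(w)|}{|N(v)\cup N(w)|}=\sum_{u\in N(v)}\ \sum_{w\in N(u)\setminus N(v)}\frac1{|N(v)\cup N(w)|}.\tag{1}$$

For one term on the right, put $a=|N(v)\cup N(w)|$ and $b=|N(v)\cup N(u)|$. Then $b-a\le|N(u)\setminus N(w)|$, $a\ge|N(v)|$, and $b\ge|N(u)|$. Moreover,

$$\frac{|N(u)\setminus N(w)|}{|N(u)|}=1-\frac{|N(u)\cap N(w)|}{|N(u)|}\le X_{uw}.$$

It follows that

$$\frac1a=\frac1b+\frac{b-a}{ab}\le\frac1b+\frac{X_{uw}}{|N(v)|}.$$

The inner sum in Formula (1) is therefore at most $X_{uv}+J(u)/|N(v)|$. The whole sum is at most $J(v)+T\le2T$. The positive edges at $v$ cost $J(v)\le T$, and Fact 1 gives the bound $5\cdot3T$. ■

The next lemma adapts the analysis of positive edges in Ref. [7] to outliers. The distribution does not depend on $O$ or $d$, so the same step of Algorithm 1 can serve many budgets.

**Lemma 2** Suppose that $V\setminus O$ has a clustering $\mathcal C$ of value at most $d$. For every $S\subseteq V$ and $v\in S$ with $J_S(v)>0$,

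$$\Pr_{\tau\sim\mu_{S,v}}[\tau\cap O=\varnothing]\le\frac{3d}{J_S(v)}.$$

**Proof** We may assume $v\notin O$. We bound the weight of the pairs $(u,w)$ with $u,w\notin O$.

At most $d$ vertices $u\in N_S(v)\setminus O$ lie outside $\mathcal C(v)$. The pairs of each such $u$ have total weight at most 1.

If $u\in\mathcal C(v)$, every $w\in(N(u)\triangle N(v))\setminus O$ forms a disagreement with $u$ or with $v$. So there are at most $2d$ such $w$. There are at most $|N_S(v)|$ choices of $u$, and each pair has weight at most $1/|N_S(v)|$. These pairs have total weight at most $2d$. ■

**Lemma 3** For every $\delta\in(0,1)$, Algorithm 1 returns a $(3/(1-\delta),\,45/\delta)$-chain.

**Proof** Fix $r$ and an optimal outlier set $O$ for $\sigma_r$. Let $S$ be the first recorded set with $J_S(v)\le3\sigma_r/\delta$ for all $v\in S$. It exists by Line 3. By Lemma 1, its clustering has value at most $45\sigma_r/\delta$.

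In every earlier iteration, the random triple meets $O$ with probability at least $1-\delta$, by Lemma 2. Hence the load on $O$ grows at rate at least $1-\delta$, while the total load grows at rate 3. The load on $O$ never exceeds $r$. When $S$ is recorded, we therefore have

$$|V\setminus S|\le\sum_{u\in V}Y_u\le\frac{3r}{1-\delta}.\qquad■$$

#### 3.3.2 A single clustering

**Lemma 4** Let $\mathcal C$ and $\mathcal C'$ be clusterings of $W$, both of value at most $t$. Every cluster $C$ of $\mathcal C$ with $|C|>4t$ is a cluster of $\mathcal C'$.

**Proof** For each $v\in W$, both $\mathcal C(v)$ and $\mathcal C'(v)$ differ from $N_W(v)$ in at most $t$ vertices. Hence $|\mathcal C(v)\triangle\mathcal C'(v)|\le2t$.

For $v\in C$, the cluster $\mathcal C'(v)$ thus contains more than half of $C$. So all vertices of $C$ lie in one cluster $C'$ of $\mathcal C'$. If there were a vertex $u\in C'\setminus C$, then $C\subseteq\mathcal C'(u)\setminus\mathcal C(u)$, which would give $|C|\le2t$. ■

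**Lemma 5** In Algorithm 2, every $i$ satisfies

$$|V\setminus W_i|\le\frac{|V\setminus S_i|}{1-\delta}\quad\text{and}\quad\mathrm{val}(\mathcal P,W_i)\le\Big(1+\frac4\delta\Big)t_i.$$

**Proof** The frozen clusters are disjoint. Each cluster $F$ that is retired at stage $i$ satisfies $|F\cap S_i|\le\frac{\delta}{1-\delta}|F\setminus S_i|$. Summing gives $|S_i\setminus W_i|\le\frac\delta{1-\delta}|V\setminus S_i|$, which proves the first inequality.

For the second, we use the following claim.

*If $F$ is frozen at a stage $j\le i$ and meets $W_i$, then $F\cap W_i$ is a cluster of $\mathcal C_i|W_i$.*

Indeed, $F$ is not retired at stage $i$, and it is disjoint from all retired clusters. Hence

$$|F\cap W_i|=|F\cap S_i|>\delta|F|>4t_j.$$

Since $W_i\subseteq W_j$, the set $F\cap W_i$ is a cluster of $\mathcal C_j|W_i$. Both $\mathcal C_j$ and $\mathcal C_i$ have value at most $t_j$ on $W_i$, so Lemma 4 proves the claim.

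Now let $v\in W_i$. If $v$ lies in a cluster frozen at a stage $j\le i$, the claim gives $\mathrm{dis}_v(\mathcal P,W_i)\le t_i$.

Otherwise, the claim shows that $\mathcal C_i(v)\cap W_i$ meets no cluster frozen before stage $i$. It was not frozen at stage $i$, so it has at most $4t_i/\delta$ vertices. Therefore

$$|N_{W_i}(v)|\le(1+4/\delta)t_i.$$

Put $F=\mathcal P(v)$. Either $F=\{v\}$, or $F$ is frozen at a stage $j>i$, in which case $|F\setminus N(v)|\le t_j<|F|/2$. In both cases, $F\subseteq W_i$ and $|F\setminus N(v)|\le|F\cap N(v)|$. Thus

$$\mathrm{dis}_v(\mathcal P,W_i)=|N_{W_i}(v)|-|F\cap N(v)|+|F\setminus N(v)|\le|N_{W_i}(v)|.\qquad■$$

**Lemma 6** Algorithm 2 turns an $(\alpha,\beta)$-chain into an $(\alpha/(1-\delta),\,(1+4/\delta)\beta)$-universal solution for $\ell_\infty$. Every cluster of $\mathcal P$ is a subset of a cluster of the chain.

**Proof** Given $r$, take the index $i$ from Definition 3. By Lemma 5, the prefix $V\setminus W_i$ is contained in $O_\pi(\alpha r/(1-\delta))$, and $\mathrm{val}(\mathcal P,W_i)\le(1+4/\delta)\beta\sigma_r$. The last statement follows from Lines 2 and 3. ■

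Lemmas 3 and 6 give the following result.

**Theorem 1** For every labeled complete graph and every $\delta\in(0,1)$, Algorithms 1 and 2 compute in deterministic polynomial time a $(3/(1-\delta)^2,\,225/\delta^2)$-universal solution for $\ell_\infty$.

## 4 All Symmetric Norms with Outliers

In this section, we show that the same solution works for every norm. We compare both the optimum and our solution with the vector

$$\sigma^{(r)}=(\sigma_r,\sigma_{r+1},\ldots,\sigma_{r+n-1}).$$

**Lemma 7** For every norm $f$ and every $r$, we have $f(\sigma^{(r)})\le\mathrm{OPT}_{f,r}$.

**Proof** Let $z_1\ge\cdots\ge z_n$ be the sorted disagreement vector of an optimal solution. Discarding in addition the vertices of the $j$ largest entries leaves a value of at most $z_{j+1}$. Hence $\sigma_{r+j}\le z_{j+1}$ for $0\le j<n$. The lemma follows from monotonicity and symmetry. ■

**Lemma 8** Let $(\mathcal P,\pi)$ be $(\alpha,\beta)$-universal for $\ell_\infty$. For every norm $f$ and every $r$,

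$$f\big(\mathrm{dis}(\mathcal P,V\setminus O_\pi(\alpha r))\big)\le2\lceil\alpha\rceil\beta\,f(\sigma^{(r)}).$$

In particular, $(\mathcal P,\pi)$ is $(\alpha,2\lceil\alpha\rceil\beta)$-universal for all norms.

**Proof** Put $c=\lceil\alpha\rceil$. List $S=V\setminus O_\pi(\alpha r)$ in the order $\pi$ as $u_1,\ldots,u_h$, and define the nonincreasing sequence

$$a_j=\beta\,\sigma_{r+\lfloor(j-1)/c\rfloor}.$$

For $i=\lfloor(j-1)/c\rfloor$, we have $\lfloor\alpha(r+i)\rfloor\le\lfloor\alpha r\rfloor+ci\le\lfloor\alpha r\rfloor+j-1$. Universality at budget $r+i$ gives

$$\mathrm{val}(\mathcal P,\{u_j,\ldots,u_h\})\le a_j.\tag{2}$$

Let $A\subseteq S$ with $|A|=k$. We bound $\sum_{v\in A}\mathrm{dis}_v(\mathcal P,S)$ by assigning each disagreement to its earlier end.

For $j\le k$, Formula (2) shows that at most $a_j$ disagreements are assigned to $u_j$. They contribute at most $2a_j$ to the sum if $u_j\in A$, and at most $a_j$ otherwise.

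All other disagreements lie inside $\{u_{k+1},\ldots,u_h\}$. They contribute at most $a_{k+1}$ for each vertex of $A$ in this set. The number of these vertices equals the number of indices $j\le k$ with $u_j\notin A$, and $a_{k+1}\le a_j$ for each such index. Therefore

$$\sum_{v\in A}\mathrm{dis}_v(\mathcal P,S)\le2\sum_{j=1}^ka_j\le2c\beta\,\mathrm{top}_k(\sigma^{(r)}).$$

The entries outside $S$ are zero, so $\mathrm{top}_k(\mathrm{dis}(\mathcal P,S))\le2c\beta\,\mathrm{top}_k(\sigma^{(r)})$ for all $k\le n$. Fact 2 and Lemma 7 complete the proof. ■

For $\varepsilon\in(0,1]$ and $\delta=\varepsilon/8$, we have $3/(1-\delta)^2\le3/(1-\varepsilon/4)\le3+\varepsilon$. Theorem 1 and Lemma 8 now give our main result.

**Theorem 2** Given an unweighted labeled complete graph and $\varepsilon\in(0,1]$, one can compute in deterministic polynomial time one clustering $\mathcal P$ and one ordering $\pi$ such that

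$$f\big(\mathrm{dis}(\mathcal P,V\setminus O_\pi((3+\varepsilon)r))\big)\le O(\varepsilon^{-2})\cdot\mathrm{OPT}_{f,r}$$

for every integer $r\ge0$ and every monotone symmetric norm $f$. The hidden constant is absolute.

Taking $\varepsilon=1$ in this argument also describes the optima themselves.

**Corollary 1** There is an absolute constant $c$ such that, for every labeled complete graph, every norm $f$, and every $r$,

$$\frac1c\,\mathrm{OPT}_{f,4r}\le f(\sigma_r,\ldots,\sigma_{r+n-1})\le\mathrm{OPT}_{f,r}.$$

For example, the optimum of the classical CorCP is $\Theta(\sum_{r\ge0}\sigma_r)$.

## 5 Nearly Linear Running Time

In this section, we replace Algorithm 1 by sampling. We use the following consequence of Theorem 1.1 of Ref. [9].

**Fact 3** A 4-approximation for min-max disagreements without outliers can be found with high probability in time $(n+m)\,\mathrm{polylog}\,n$.

### 5.1 Algorithm

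Fix $\delta\in(0,1/2]$. Let $\Lambda$ be a sufficiently large constant multiple of $\log(n/\delta)$, and put $Q=\lceil\Lambda/\delta^2\rceil$. We maintain a set $S$, initially $V$, and a number of tokens on each vertex, initially zero. A vertex leaves $S$ when it has $Q$ tokens.

A *trial* at $v$ picks $u\in N_S(v)$ uniformly, and then $w\in N_S(u)\cup N_S(v)$ uniformly. It succeeds if $w\in N_S(u)\triangle N_S(v)$. The success probability is $J_S(v)/|N_S(v)|$, and a successful triple has distribution $\mu_{S,v}$.

A *test* of $v$ at threshold $T$ runs $\lceil\Lambda|N_S(v)|/T\rceil$ trials. It reports "high" if the fraction of successes is at least $1.5T/|N_S(v)|$, and "low" otherwise. It is *wrong* if it reports "high" while $J_S(v)\le T$, or "low" while $J_S(v)\ge2T$. By Chernoff bounds, this has probability at most $e^{-\Lambda/16}$.

**Algorithm 3 Selection of outliers by sampling**

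Record $V$ with the clustering into singletons. Then run one phase for each $T=n,n/2,n/4,\ldots$, ending with the first $T<1/240$. A phase has three steps.

1. Mark all vertices of $S$ as unsettled.
2. While some $v\in S$ is unsettled, test it at threshold $T$.
   - (a) On "high", draw a triple from $\mu_{S,v}$ by fresh trials, and give one token to each of its vertices.
   - (b) On "low", mark $v$ as settled. It becomes unsettled again if $|N_S(v)|$ falls below half of its present size.
3. Record $S$ with a clustering computed by Fact 3. For this computation, treat the vertices outside $S$ as having no positive edges.

### 5.2 Theoretical analysis

**Lemma 9** If no test is wrong and Fact 3 succeeds, the phase with threshold $T$ records a clustering of value at most $240T$.

**Proof** Let $S'$ be the set at the end of the phase, and let $v\in S'$. Let $S$ be the set at the last test of $v$, so $J_S(v)<2T$. For $u\in N_{S'}(v)$, put

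$$D=|N_S(v)|,\qquad a=|N_S(v)\setminus N(u)|,\qquad b=|N_S(u)\setminus N(v)|.$$

Define $D',a',b'$ in the same way for $S'$. Since $a'\le D'$, $b'\le b$, and $D'\ge D/2$,

$$X^{S'}_{uv}=\frac{a'+b'}{D'+b'}\le\frac{a'+b}{D'+b}\le\frac{a+b}{D/2+b}\le2X^S_{uv}.$$

Thus $J_{S'}(v)\le4T$. By Lemma 1, the optimal value on $S'$ is at most $60T$. ■

**Lemma 10** With high probability, Algorithm 3 returns a $(3/(1-\delta)^2,\,1440/\delta)$-chain in time $(n+m)\delta^{-2}\,\mathrm{polylog}(n/\delta)$.

**Proof** Each vertex has at most $Q$ "high" tests in total and $O(\log n)$ "low" tests per phase. By a union bound, with high probability no test is wrong and all applications of Fact 3 succeed. For the analysis, stop the process at the first wrong test.

Fix $r\le n$ and an optimal outlier set $O$ for $\sigma_r$. Call a phase *early* if $T\ge3\sigma_r/\delta$. If no phase is early, the initial pair has no outliers and value at most $n<3\sigma_r/\delta$.

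Otherwise, consider the last early phase. If it is the final phase, its value is below 1 and hence zero. If not, then $T<6\sigma_r/\delta$, and its value is at most $1440\sigma_r/\delta$.

It remains to count its outliers. By Lemma 2, each triple drawn in an early phase meets $O$ with probability at least $1-\delta$, conditioned on the past. For $r=0$, this means that no such triple is drawn.

For $r\ge1$, put $M=\lfloor Qr/(1-\delta)^2\rfloor+1$. The set $O$ receives at most $Qr<(1-\delta)^2M$ tokens. By stochastic domination, the probability that the early phases draw at least $M$ triples is at most

$$\Pr\big[\mathrm{Bin}(M,1-\delta)<(1-\delta)^2M\big]\le e^{-\delta^2(1-\delta)M/2}\le e^{-\Lambda/2}.$$

If they draw fewer, at most $3(M-1)/Q\le3r/(1-\delta)^2$ vertices leave $S$. A union bound over $r\le n$ proves the chain property, since larger budgets are covered by $r=n$.

For the running time, store the sets $N_S(v)$ as arrays with cross pointers. All deletions then take $O(n+m)$ time. Sampling from a union of two arrays is done by rejection, with acceptance probability at least $1/2$ and adjacency tests by binary search in the original lists.

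Since $T\ge1/480$, a test of $v$ uses $O(\Lambda|N(v)|)$ trials. After a correct "high" report, a draw needs no more trials than the test, except with probability $e^{-\Lambda}$. Hence there are $O((n+m)\Lambda(Q+\log^2n))$ trials in total. ■

This chain has $O(\log n)$ pairs, so Algorithm 2 also takes nearly linear time. Choose $\delta=\varepsilon/12$, so that $3/(1-\delta)^3\le3+\varepsilon$. Lemmas 6, 8, and 10 give the following result.

**Theorem 3** Given the list of positive edges, a solution with the guarantee of Theorem 2 can be computed with high probability in time $(n+m)\varepsilon^{-2}\,\mathrm{polylog}(n/\varepsilon)$.

## 6 Capacities and Other Constraints

Let $\mathcal A$ be a family of *admissible* subsets of $V$ that is closed under subsets and contains all singletons. A clustering is admissible if all its clusters are. Define $\sigma^{\mathcal A}_r$, chains, and universal solutions as before, with both the solution and the optimum restricted to admissible clusterings.

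Lemmas 6–8 remain valid. Lemma 6 uses no property of the numbers $\sigma_r$, and it outputs only subsets of the given clusters. Lemma 7 only restricts a feasible clustering to a subset. Lemma 8 uses only Lemma 7 and the monotonicity of $\sigma_r$.

We say that $\mathcal A$ is *$\rho$-trimmable* if, given $C\subseteq V$, one can find in polynomial time a set $Z\subseteq C$ such that $C\setminus Z\in\mathcal A$ and $|Z|$ is at most $\rho$ times the minimum. There are two main examples.

(1) *Capacities.* Each vertex $v$ has a capacity $U_v\ge1$, and $C$ is admissible if $|C|\le U_v$ for all $v\in C$. Keeping the vertices of largest capacity gives $\rho=1$. Capacitated min-max disagreements without outliers were studied in Ref. [17].

(2) *Cannot-link constraints.* A set is admissible if it contains no forbidden pair. Trimming is vertex cover, so $\rho=2$.

**Lemma 11** Let $\mathcal A$ be $\rho$-trimmable. Given $r$, one can find in polynomial time an admissible solution with at most $(4+2\rho)r$ outliers and value at most $1620\sigma^{\mathcal A}_r$.

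**Proof** By Lemma 3 with $\delta=1/4$, Algorithm 1 gives an unconstrained $(4,180)$-chain. For each $d\in\{0,\ldots,n\}$, put $t=180d$ and take the first pair $(S,\mathcal C)$ of value at most $t$. Split its clusters of size at most $8t$ into singletons. Trim the other clusters, and discard the trimmed vertices. The result is admissible and has value at most $9t$.

It suffices to bound the number of outliers for $d=\sigma_r^{\mathcal A}$, because we can return the solution of the smallest $d$ that meets the bound. Since $\sigma_r\le d$, we have $|V\setminus S|\le4r$.

Let $(O^*,\mathcal C^*)$ be an optimal admissible solution, and let $C\in\mathcal C$ have more than $8t$ vertices. If $|C\cap O^*|\ge|C|/2$, removing all of $C$ costs at most $2|C\cap O^*|$. Otherwise, $|C\setminus O^*|>4t$. Lemma 4 on $S\setminus O^*$ then shows that $C\setminus O^*$ lies in a cluster of $\mathcal C^*$, so it is admissible.

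In both cases, trimming removes at most $2\rho|C\cap O^*|$ vertices from $C$. These numbers sum to at most $2\rho r$. ■

**Theorem 4** Let $G$ be a labeled complete graph, and let $\mathcal A$ be closed under subsets and contain all singletons.

(1) There exists an admissible solution that is $(8,144)$-universal for all norms.

(2) If $\mathcal A$ is $\rho$-trimmable, an admissible solution that is $(O(\rho),O(\rho))$-universal for all norms can be found in polynomial time.

**Proof** Suppose that for each $r$ we have an admissible solution with at most $ar$ outliers and value at most $b\sigma_r^{\mathcal A}$, where $a$ is a positive integer. We use the standard doubling method (see Ref. [18]). Take the solutions for the budgets $0,1,2,4,\ldots,2^{\lceil\log_2n\rceil}$, and discard from each one the outliers of all earlier ones as well.

For $1\le r\le n$, choose $2^j\in[r,2r)$. The corresponding solution has at most $a2^{j+1}\le4ar$ outliers and value at most $b\sigma_r^{\mathcal A}$. We thus have a $(4a,b)$-chain.

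Lemma 6 with $\delta=1/2$ gives an $(8a,9b)$-universal solution for $\ell_\infty$. By Lemma 8, it is $(8a,144ab)$-universal for all norms. For (1), use optimal solutions, so that $a=b=1$. For (2), use Lemma 11, so that $a=\lceil4+2\rho\rceil$ and $b=1620$. ■

## 7 Lower Bounds

### 7.1 The outlier factor

We use the theorem of Khot and Regev [19] in its standard gap form.

**Fact 4** Under the Unique Games Conjecture, for every $\theta\in(0,1/4)$, it is NP-hard to distinguish $h$-vertex graphs with an independent set of size at least $(1/2-\theta)h$ from those with no independent set of size at least $\theta h$.

Take a maximal matching in such a graph. If at least $\theta h$ vertices are unmatched, they form an independent set and decide the instance. Otherwise, keep only the $2k\ge(1-\theta)h$ matched vertices. With $\eta=4\theta$, we have $(1/2+\theta)h\le(1+\eta)k$ and $\theta h\le\eta k$. So, under the conjecture, the following task is NP-hard for every $\eta\in(0,1)$.

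> Given a graph $H$ on $2k$ vertices that has a vertex cover of size at most $(1+\eta)k$, together with a perfect matching $M$ of $H$, find an independent set of size at least $\eta k$.

**Theorem 5** Assume the Unique Games Conjecture and $\mathrm P\neq\mathrm{NP}$. For all constants $1\le\alpha<28/13$ and $\beta\ge1$, no deterministic polynomial-time algorithm computes an $(\alpha,\beta)$-universal solution for $\ell_\infty$ on every labeled complete graph.

**Proof** Put $\eta=(28-13\alpha)/42$. We use such an algorithm to solve the task above. Let $t=2\beta k$, $z=2t+1$, and $s=\lceil z/\eta\rceil$. Construct an instance with the following positive edges, and make all other edges negative.

- For each vertex $u$ of $H$, the set $A_u=\{u\}\times\{1,\ldots,4s\}$ is a positive clique.
- For each $e=uv\in M$, a positive clique $B_e$ of size $s$ is joined completely to $A_u\cup A_v$.
- For each edge $uv$ of $H$ and each $i$, the vertices $(u,i)$ and $(v,i)$ are joined.

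Discarding all sets $B_e$ and using the clusters $A_u$ shows that $\sigma_{r_1}\le2k$ for $r_1=ks$. Discarding the sets $A_u$ of a minimum vertex cover leaves disjoint positive cliques. Hence $\sigma_{r_2}=0$ for some $r_2$ with $4ks\le r_2\le4(1+\eta)ks$.

Let $(\mathcal P,\pi)$ be the computed solution, and put $P_j=O_\pi(\alpha r_j)$. Then $P_1\subseteq P_2$. The value of $\mathcal P$ is at most $t$ outside $P_1$, and it is zero outside $P_2$.

*The first prefix.* Let $e=uv\in M$. We claim that either $B_e\subseteq P_1$, or one of $A_u,A_v$ has at most $z$ vertices outside $P_1$. Suppose otherwise, and choose $a\in A_u\setminus P_1$ and $b\in B_e\setminus P_1$. The set $N(a)\cap N(b)$ contains $A_u$. The set $N(a)\triangle N(b)$ contains all but one vertex of $A_v$. So both sets have more than $2t$ vertices outside $P_1$. The first forces $a$ and $b$ into the same cluster, and the second forces them apart, a contradiction.

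Let $\lambda k$ be the number of edges $e\in M$ with $B_e\subseteq P_1$. The claim gives $\alpha ks\ge\lambda ks+(1-\lambda)k(4s-z)$. Since $z\le\eta s$,

$$\lambda\ge\frac{4-\alpha-\eta}{3}.\tag{3}$$

*The second prefix.* The set $P_2$ contains at least $\lambda ks$ vertices of the sets $B_e$. So at least $(8+\lambda-4\alpha(1+\eta))ks$ vertices of the sets $A_u$ lie outside $P_2$. Ignore those that are the only such vertex in their set $A_u$. There are at most $2k\le\eta ks$ of them. By Formula (3) and $4\alpha+4/3<10$, the number that remain is at least

$$\Big(\frac{28-13\alpha}{3}-10\eta\Big)ks=4\eta ks.$$

Hence, for some $i$, at least $\eta k$ of the remaining vertices have the form $(u,i)$.

Their first coordinates form an independent set of $H$. Otherwise, let $uv$ be an edge between two of them, and take $(u,j)\notin P_2$ with $j\ne i$. The triangle on $(u,j),(u,i),(v,i)$ has exactly one negative edge, so it causes a disagreement outside $P_2$.

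Trying all prefixes and all indices $i$ finds this independent set in polynomial time. ■

### 7.2 One-sided complete bipartite graphs

Ji et al. [13] also consider complete bipartite graphs with parts $V_1,V_2$, where disagreements are counted only on $V_1$. Theorem 2 has no analogue there, even for $r=0$.

Let $|V_2|=k\ge4$. Let $V_1$ contain one vertex $a$ that is positive to all of $V_2$ and, for each $w\in V_2$, $k$ vertices that are positive only to $w$. The cluster $\{a\}\cup V_2$, with singletons elsewhere, has $\ell_\infty$ cost 1. Clustering each $w$ with its own $k$ vertices and leaving $a$ alone has $\ell_1$ cost $k$.

A clustering with at most $k/2$ disagreements at $a$ puts at least $k/2$ vertices of $V_2$ together. Each vertex that is positive to only one of these then has a disagreement, so the $\ell_1$ cost is at least $k^2/2$. Every clustering therefore loses a factor of at least $k/2$ in one of the two norms.

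## 8 Conclusion

On unweighted complete graphs, one clustering and one ranking give a constant bi-criteria approximation for all outlier budgets and all monotone symmetric norms. They can be found in randomized nearly linear time. The proof rests on min-max disagreements with outliers, whose optimal values control the other norms. Two questions remain open.

(1) What is the best outlier factor for a ranking computed in polynomial time? We achieve $3+\varepsilon$, and our conditional lower bound is $28/13$.

(2) How small can the cost factor be? Our bound loses one factor $1/\varepsilon$ in selecting the outliers and another in merging the clusterings. We do not know whether either loss is necessary.
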